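# Best-input RRT with random durations is not probabilistically complete under sum and polyhedral norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kinodynamic RRT is probabilistically complete (PC) for Lipschitz systems when it propagates a random control for a random duration. Kleinbort et al., who proved this, asked whether the random control can be replaced by the best one, namely the control that ends closest to the sampled state. We show that the answer depends on the norm that measures closeness.

Consider any polyhedral norm, such as $\ell_1$ or $\ell_\infty$, or any weighted sum of two or more component norms, in any dimension $d\ge2$. For every $\alpha>0$ we construct an obstacle-free Lipschitz system, with a nonconvex set of velocities, that can reach every goal ball with positive clearance. Yet with probability at least $1-\alpha$, the best-input tree stays forever within an $\alpha$ fraction of the state space. This holds for every rule for sampling states, including goal-biased, deterministic and adaptive rules.

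For smooth norms and uniform samples the algorithm is PC. In the plane this gives an exact criterion: it is PC for all Lipschitz systems if and only if the norm is smooth.

**Index Terms:** Motion planning, kinodynamic planning, probabilistic completeness.

## I. Introduction

The Rapidly-exploring Random Tree (RRT) of LaValle and Kuffner [1] is a standard tool for planning under differential constraints. Each iteration samples a state, finds the nearest vertex of the tree, and simulates the system forward from that vertex. The control may be drawn at random, or it may be chosen to bring the system as close as possible to the sample. The second option is called *best-input* extension.

The two options have different guarantees. Kunz and Stilman [2] showed that best-input extension with a fixed time step is not probabilistically complete (PC). Kleinbort et al. [3] proved that random controls with random durations are PC. The combination of best input and random durations is the first of the variants that they left open.

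There is reason to hope that random durations repair best-input extension, since they allow arbitrarily fine steps. One might also expect the choice of norm to affect only the running time, since all norms on $\mathbb R^d$ are equivalent. We show that the norm decides whether the algorithm is complete, and that common choices make it fail. These include the Manhattan norm, the maximum norm, and sums such as
$$\|\Delta\text{position}\|_2+\lambda\,|\Delta\text{heading}|.$$
Weighted sums are the default way of combining distances in the Open Motion Planning Library [4].

### A. Contribution

Our main result, Theorem 2, covers every norm that has a *ridge* (Definition 1). For $d\ge2$ this class contains all sums of component norms and all polyhedral norms. It also contains all nonsmooth norms in the plane. For each such norm we construct an obstacle-free problem that meets the Lipschitz and clearance assumptions of [3], in which best-input RRT with random durations never succeeds, except with a prescribed small probability. The failure persists even if the state samples are chosen with full knowledge of the problem and of the current tree.

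Two shorter results mark the limits of this phenomenon. Theorem 3 shows that smooth norms admit no such example under uniform sampling. Proposition 1 shows that even the Euclidean norm fails if durations are bounded away from zero, which is another variant listed in [3].

Section II reviews earlier work. Section III defines the algorithm and analyzes a simple planar example. Section IV gives the general construction, Section V treats smooth norms, and Section VI discusses what remains open.

## II. Related work

Completeness under forward propagation is usually proved by placing small balls along a solution and bounding from below the probability of moving from each ball to the next. Papadopoulos et al. [5] and Li et al. [6] analyze tree planners with random controls, and Caron et al. [7] treat fully actuated systems with state-based steering.

The performance of RRT is known to be sensitive to the distance function [8], [9]. That literature concerns slow exploration when the distance reflects the dynamics poorly. Our examples show a different effect: replacing a smooth norm by an equivalent one can destroy completeness.

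### A. PC of best-input RRT

The result whose limits we study is [3, Theorem 2]. It assumes dynamics that are Lipschitz in the state and in the control, and a solution with positive clearance and piecewise constant control. It concludes that RRT with uniformly random states, controls and durations fails after $k$ iterations with probability exponentially small in $k$. The argument rests on the triangle inequality and does not depend on the shape of the unit ball.

The closest negative result is that of Kunz and Stilman [2]. Our planar examples follow theirs in having a single input that enters the second coordinate nonlinearly. Their theorem requires a fixed time step. We know of no earlier counterexample with durations uniform on $(0,T]$. Recent planners that use best-input selection obtain their guarantee by mixing in random controls; see, e.g., [10].

We borrow two techniques. The path-counting argument in Lemma 6 comes from the theory of greedy lattice animals [11], [12]. The proof of Theorem 3 applies the extremal aiming principle of Krasovskii and Subbotin [13] to a sequence of growing balls, as used in the corrected version of [3].

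## III. Incompleteness of best-input RRT: The planar case

We first fix the model. We then study a two-dimensional system in which the cause of failure is easy to see.

### A. Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$. We write $\mathcal B_r(x)$ for the open ball of radius $r$ about $x$, and $|S|$ for the volume of a set $S$. The norm is *smooth* if it is differentiable away from the origin.

A *problem* consists of a compact state space $\mathcal X\subset\mathbb R^d$ with nonempty interior, a free space $\mathcal F\subseteq\mathcal X$, a start $x_{\rm init}$, an open goal ball $\mathcal X_{\rm goal}\subseteq\mathcal F$, and a system
$$\dot x=f(x,u),\qquad u\in\mathbb U .$$
The control set $\mathbb U\subset\mathbb R^D$ is compact. The function $f$ is continuous on $\mathbb R^d\times\mathbb U$, $K$-Lipschitz in $x$, and Lipschitz in $u$ uniformly over $x\in\mathcal X$.

A *solution* is a trajectory $\pi:[0,t_\pi]\to\mathcal F$ from $x_{\rm init}$ to $\mathcal X_{\rm goal}$ with two properties. Its control consists of constant pieces of a common duration $\Delta t$, and for some $\delta>0$ every ball $\mathcal B_\delta(\pi(s))$ lies in $\mathcal F$. A planner is *PC* on a problem with a solution if the probability that its tree has a vertex in $\mathcal X_{\rm goal}$ after $k$ iterations tends to one.

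**Algorithm 1:** BEST-RRT$(x_{\rm init},k,T,\mathbb U)$

```
1  start the tree at x_init
2  repeat k times
3      x_rand ← SAMPLE_STATE()
4      x_near ← a vertex v minimizing ‖x_rand − v‖
5      t      ← a uniformly random duration in (0, T]
6      u      ← a control in U minimizing ‖x_rand − PROPAGATE(x_near, u, t)‖
7      x_new  ← PROPAGATE(x_near, u, t)
8      if the propagated trajectory lies in F then
9          add x_new, with this trajectory as its edge from x_near
```

Only line 6 differs from the algorithm analyzed in [3]. Each duration is independent of everything that precedes it.

Our negative results allow an arbitrary *sampler* in line 3. This is any measurable rule that chooses $x_{\rm rand}\in\mathcal X$ from the problem, the history of the run, and its own randomness. Ties in lines 4 and 6 may be broken by any such rule.

All our counterexamples use the following consequence of nearest-neighbor selection.

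**Lemma 1.** *If $\|x_{\rm rand}-x_{\rm new}\|\le\|x_{\rm rand}-x_{\rm near}\|-g$, then $x_{\rm new}$ is at distance at least $g$ from every existing vertex.*

*Proof.* Every vertex $v$ satisfies $\|x_{\rm rand}-v\|\ge\|x_{\rm rand}-x_{\rm near}\|$. Hence $\|x_{\rm new}-v\|\ge\|x_{\rm rand}-v\|-\|x_{\rm rand}-x_{\rm new}\|\ge g$. ∎

### B. Incompleteness proof

Write $x=(p,q)$ and use the norm $|p|+|q|$. Let $\mathcal X=\mathcal F=[-1,1]^2$, $x_{\rm init}=(0,0)$ and $\mathcal X_{\rm goal}=\mathcal B_{1/4}((0,3/4))$. For $0<\varepsilon\le1/14$, consider
$$\dot p=u,\qquad \dot q=\varepsilon u^3,\qquad u\in[-1,1].\tag{1}$$

Applying the controls $\frac12,-\frac14,-\frac14$ for one time unit each returns $p$ to zero and raises $q$ by $3\varepsilon/32$. Repeating this cycle gives a solution.

The system gains height only by moving quickly. The next lemma shows that the best control moves just fast enough to match the $p$-coordinate of the sample. As the tree becomes denser, this speed drops.

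**Lemma 2.** *Let $\ell=|p_{\rm rand}-p_{\rm near}|$ and $r=\min(\ell,t)$. The best control moves $p$ by exactly $r$ toward $p_{\rm rand}$, and*
$$|q_{\rm new}-q_{\rm near}|=\varepsilon r^3/t^2\le\varepsilon r.$$
*Moreover, $x_{\rm new}$ is at distance at least $(1-\varepsilon)r$ from every existing vertex.*

*Proof.* In terms of $s=tu\in[-t,t]$, line 6 minimizes
$$|p_{\rm rand}-p_{\rm near}-s|+|q_{\rm rand}-q_{\rm near}-\varepsilon s^3/t^2| .$$
The second term is $3\varepsilon$-Lipschitz in $s$, and $3\varepsilon<1$. The sum therefore strictly decreases as $s$ approaches $p_{\rm rand}-p_{\rm near}$, which identifies the minimizer. Compared with $s=0$, the first term drops by $r$ and the second grows by at most $\varepsilon r$. Lemma 1 gives the last claim. ∎

We now charge each gain in height to an area that the tree can fill only once.

**Theorem 1.** *For system (1) with the $\ell_1$ norm, every $T>0$ and every sampler, the probability that BEST-RRT ever reaches $\mathcal X_{\rm goal}$ is at most $1152\,\varepsilon/T$.*

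*Proof.* With maxima taken over the vertices $v$ present after $k$ iterations, define
$$H_k=\max_v q_v,\qquad \varphi_k(p)=\max_v\,(q_v-|p-p_v|),\qquad A_k=\int_{-1}^1\varphi_k(p)\,dp .$$
All three are nondecreasing in $k$. Also $H_0=0$, $A_0=-1$ and $A_k\le2$.

Condition on everything that precedes line 5 of iteration $k+1$, and suppose that $H_k\le1/2$. We claim that
$$\mathbb E[H_{k+1}-H_k]\le\frac{192\,\varepsilon}{T}\,\mathbb E[A_{k+1}-A_k].\tag{2}$$
Put $m=\min(\ell,T)\le2$, so that $r=\min(m,t)$. If $m=0$ or $q_{\rm near}<H_k-\varepsilon m$, then $H_{k+1}=H_k$ by Lemma 2, and (2) holds. Assume from now on that $m>0$ and $q_{\rm near}\ge H_k-\varepsilon m$.

Lemma 2 bounds the left side of (2):
$$\mathbb E[H_{k+1}-H_k]\le\frac\varepsilon T\left(\int_0^m t\,dt+\int_m^\infty\frac{m^3}{t^2}\,dt\right)=\frac{3\varepsilon m^2}{2T}.$$

For the right side, consider the event $t\ge T/2$, which has probability $1/2$. On this event $r\ge m/2$, so $q$ lies in $[H_k-3\varepsilon r,\,H_k+\varepsilon r]\subset[-1,1]$ along the new edge. The edge is therefore added. Every old vertex $v$ has $q_v-q_{\rm new}\le3\varepsilon r$, and hence
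$$q_{\rm new}-\big(q_v-|p_{\rm new}-p_v|\big)\ge\|x_{\rm new}-v\|-6\varepsilon r\ge(1-7\varepsilon)r\ge r/2 .$$

Thus $\varphi_{k+1}-\varphi_k$ is at least $r/2$ at $p_{\rm new}$. This difference is nonnegative and $2$-Lipschitz, and $[-1,1]$ contains an interval of length $r/4$ on one side of $p_{\rm new}$. Its integral is therefore at least $r^2/16\ge m^2/64$. It follows that $\mathbb E[A_{k+1}-A_k]\ge m^2/128$, which proves (2).

Let $\tau$ be the first $k$ with $H_k>1/2$. Summing (2) gives $\mathbb E[H_{\min(k,\tau)}]\le576\,\varepsilon/T$. By Markov's inequality, $\Pr[\tau\le k]\le1152\,\varepsilon/T$ for every $k$. All goal states have $q>1/2$, so the theorem follows. ∎

## IV. Incompleteness of best-input RRT in any dimension

The proof above works because the expected gain in height and the gain in area both scale as $m^2$. With more coordinates in place of $p$, the gain in volume is of higher order and this balance is lost. We therefore change the system so that progress in $q$ is gradually forgotten, and prove that fast edges are sparse along every branch of the tree.

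### A. Preliminaries

**Definition 1.** A norm on $\mathbb R^d$ has a *ridge* if there are nonzero subspaces $P,Q$ with $\mathbb R^d=P\oplus Q$, and a constant $c\in(0,1]$, such that
$$\|p+q\|\ge c\|p\|+\|q\|\qquad\text{for all }p\in P,\ q\in Q.\tag{3}$$

**Lemma 3.** *Let $d\ge2$. The following norms have a ridge:*

*(a) positively weighted sums of norms on two or more nonzero complementary subspaces;*

*(b) norms whose unit ball is a polytope;*

*(c) nonsmooth norms on $\mathbb R^2$.*

*Proof.* In (a), let $P$ be the first subspace, let $Q$ be the sum of the others, and take $c=1$.

In (b) and (c) there are a unit vector $v$ and linearly independent functionals $n_1,\dots,n_d$ with $n_i(v)=1$ and $n_i(x)\le\|x\|$ for all $x$. For (b), take a vertex of the unit ball and $d$ independent facet functionals at that vertex. For (c), take a unit vector at which the norm has two distinct subgradients. These are independent because both equal $1$ at $v$.

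Set $Q=\mathbb Rv$ and $P=\ker(n_1+\dots+n_d)$. For nonzero $p\in P$, the numbers $n_i(p)$ sum to zero and are not all zero. By compactness, there is $c\in(0,1]$ with $\max_i n_i(p)\ge c\|p\|$ on $P$. For $h\ge0$ this gives
$$\|p+hv\|\ge\max_i n_i(p+hv)\ge c\|p\|+h .$$
For $h<0$, apply this inequality to $-p-hv$. ∎

Fix a norm with a ridge, and write each state as $x=p+q$. Let
$$\mathcal X=\mathcal F=\{p+q:\|p\|\le1,\ \|q\|\le1\},\qquad x_{\rm init}=0 .$$
A control is a pair $(u,w)\in P\times Q$ with $\|u\|\le1$ and $\|w\|\le1$. For parameters $V>0$ and $0<\varepsilon\le c/4$, the system is
$$\dot p=Vu,\qquad \dot q=V\varepsilon\|u\|\,\big(\|u\|\,w-q\big).\tag{4}$$
It satisfies the Lipschitz assumptions of Section III-A. While $p$ moves, $q$ relaxes toward the point $\|u\|w$. Thus $\|q\|\le1$ is preserved, and making $\|q\|$ large requires sustained motion at high speed.

Rescaling time replaces $(V,T)$ by $(1,VT)$. We take $V=1$ in the three lemmas below.

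The *length* of an edge is $\|p_{\rm new}-p_{\rm near}\|$, and its *speed* is $\|u\|$. Since $\|\dot q\|\le2\varepsilon\|\dot p\|$, the arc length of an edge in $\mathbb R^d$ is at most twice its length. The *offset* of an iteration is $\ell=\|p_{\rm rand}-p_{\rm near}\|\le2$.

### B. Incompleteness proof

The first step is an analogue of Lemma 2.

**Lemma 4.** *An edge created in an iteration with offset $\ell$ has length at most $\ell$. If $t\ge\ell$, then $p_{\rm new}=p_{\rm rand}$, the edge is added, its speed is $\ell/t$, and $x_{\rm new}$ is at distance at least $c\ell/2$ from every existing vertex.*

*Proof.* If $t<\ell$, the length is at most $t<\ell$. Suppose that $t\ge\ell$. A control $(u,w)$ with $t\|u\|=r$ ends at the $Q$-coordinate
$$q_w(r)=e^{-\varepsilon r}q_{\rm near}+(1-e^{-\varepsilon r})\frac rt\,w,\qquad 0\le r\le t .$$
The derivative of this function is
$$\varepsilon e^{-\varepsilon r}\Big(\frac rt\,w-q_{\rm near}\Big)+\frac{1-e^{-\varepsilon r}}t\,w,$$
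which has norm at most $3\varepsilon$.

Let $\rho=\|p_{\rm rand}-p_{\rm near}-tu\|$, and note that $|r-\ell|\le\rho$. By (3), the distance from the endpoint to $x_{\rm rand}$ is at least
$$c\rho+\|q_{\rm rand}-q_w(r)\|\ge(c-3\varepsilon)\rho+\|q_{\rm rand}-q_w(\ell)\| .$$
The last term is the distance attained by the admissible control $((p_{\rm rand}-p_{\rm near})/t,\,w)$. Since $c>3\varepsilon$, every best control has $\rho=0$.

Consequently $p$ moves along the segment from $p_{\rm near}$ to $p_{\rm rand}$ at speed $\ell/t$, and the edge stays in $\mathcal F$. Using (3) again,
$$\|x_{\rm rand}-x_{\rm new}\|\le\|q_{\rm rand}-q_{\rm near}\|+2\varepsilon\ell\le\|x_{\rm rand}-x_{\rm near}\|-(c-2\varepsilon)\ell .$$
As $c-2\varepsilon\ge c/2$, Lemma 1 completes the proof. ∎

Iterations with zero offset only duplicate a vertex, and we disregard them. We classify the others by scale and location. Choose linear coordinates on $\mathbb R^d$ in which $\|x\|_\infty\le\|x\|$, and fix $\eta\in(0,1)$.

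- An iteration has *level* $j\ge0$ if $2^{-j}<\ell\le2^{1-j}$.
- Its *site* is the pair consisting of $j$ and the half-open grid cube of side $2^{-j}$ that contains $x_{\rm near}$.
- The iteration, and the edge that it creates, are *brief* if $t<2^{1-j}/\eta$, and *ordinary* otherwise.

By Lemma 4, an ordinary edge has speed at most $\eta$. Put
$$\theta_j=\frac{2^{1-j}}{\eta T},$$
and assume that $T$ is large enough for $\theta_0\le1/6$. Given the past, an iteration of level $j$ is brief with probability $\theta_j$.

A sampler could try to obtain brief edges by returning to the same site many times. The next lemma shows that a site is used up after boundedly many unsuccessful attempts.

**Lemma 5.** *There is an integer $M$, independent of $\eta$, $T$, $\varepsilon$ and the sampler, with the following property. The run can be coupled with independent nonnegative random variables $Z_S$, one for each site $S$, so that at most $Z_S$ brief iterations ever occur at $S$. For a site of level $j$,*
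$$\mathbb E\,e^{Z_S}\le e^{4(M+1)\theta_j}.$$

*Proof.* Consider the ordinary iterations at one site of level $j$. By Lemma 4, each adds a vertex. These vertices are pairwise at distance at least $c\,2^{-j-1}$, and they lie within distance $2^{2-j}$ of the cube of the site. After scaling by $2^j$, they form a $c/2$-separated subset of a translate of a fixed bounded set. Hence their number is at most a constant $M$.

Before the run, give each site its own infinite list of independent uniform durations. Use one more list for iterations with zero offset. Let each iteration read the first unused entry of the appropriate list. The list is determined before line 5, and its unused entries are independent of everything revealed so far. This construction therefore preserves the distribution of the run.

Let $Z_S$ be the number of brief entries that precede the $(M+1)$st ordinary entry in the list of $S$. That ordinary entry is never read, so $Z_S$ bounds the number of brief iterations at $S$. The variables $Z_S$ depend on different lists and are independent. Each is a sum of $M+1$ independent geometric variables, so
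$$\mathbb E\,e^{Z_S}=\left(\frac{1-\theta_j}{1-e\theta_j}\right)^{M+1}\le(1+4\theta_j)^{M+1}\le e^{4(M+1)\theta_j},$$
where the first inequality uses $\theta_j\le1/6$. ∎

There may be infinitely many brief edges in total. We show that no branch can collect them at a high rate. By a *path* we mean a finite sequence of consecutive edges on one branch.

**Lemma 6.** *For all $\eta,\alpha\in(0,1)$ there are constants $T_0$ and $C$, independent of $\varepsilon$ and the sampler, such that the following holds for $T\ge T_0$. With probability at least $1-\alpha$, on every path ever created, the brief edges have total length at most $\eta L+C$, where $L$ is the total length of the path.*

*Proof.* Fix a level $j$ and put $b_j=\lfloor\theta_j^{-1/d}\rfloor\ge\frac12\theta_j^{-1/d}$. Group the cubes of this level into a grid of *blocks* of side $\beta_j=b_j2^{-j}$. The *weight* of a block is the sum of $Z_S$ over its $b_j^d$ sites. The weights are independent, and since $b_j^d\theta_j\le1$, each weight $Y$ satisfies $\mathbb E\,e^Y\le e^{4(M+1)}$.

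Call two blocks *neighbors* if their closures meet. Each block has $3^d$ neighbors, including itself. An *$n$-chain* is a sequence of $n$ blocks that starts at the block containing the origin, in which consecutive blocks are neighbors. There are at most $3^{dn}$ such chains. The weight of a chain is the total weight of all neighbors of its members, each counted once. This sum involves at most $3^dn$ blocks.

Set
$$\kappa=4(M+1)3^d+d\ln3+\ln2,\qquad z_j=\ln(2^{j+1}/\alpha).$$
By Markov's inequality and a union bound, the probability that some $n$-chain of level $j$ has weight above $\kappa n+z_j$ is at most
$$3^{dn}\,e^{4(M+1)3^dn}\,e^{-\kappa n-z_j}=\alpha\,2^{-n}\,2^{-j-1}.$$
These bounds sum to $\alpha$ over $n\ge1$ and $j\ge0$. Assume from now on that no such chain exists at any level.

Take a path of length $L$, and prepend the straight segment from the origin to its first vertex. The resulting curve has arc length at most $2L+2$. Mark its points at arc lengths $0,\beta_j,2\beta_j,\dots$. Their blocks form an $n$-chain with $n\le(2L+2)/\beta_j+1$, and every point of the curve lies in a neighbor of a member of this chain.

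Each edge of the path starts on the curve, and distinct edges come from distinct iterations. By Lemma 5, the number of brief edges of level $j$ on the path is at most the weight of the chain, and hence at most $\kappa n+z_j$. Each of them has length at most $2^{1-j}$. Summing over the levels, the total length of the brief edges is at most
$$4\kappa(L+1)\sum_{j\ge0}\frac1{b_j}+\sum_{j\ge0}2^{1-j}(\kappa+z_j).$$

Finally,
$$4\kappa\sum_{j\ge0}\frac1{b_j}\le\frac{8\kappa}{1-2^{-1/d}}\left(\frac2{\eta T}\right)^{1/d}.$$
Choose $T_0$ so that, for $T\ge T_0$, this quantity is at most $\eta$ and $\theta_0\le1/6$. The lemma follows with the finite constant $C=\eta+\sum_{j\ge0}2^{1-j}(\kappa+z_j)$. ∎

The main theorem combines this estimate with the relaxation term in (4).

**Theorem 2.** *Fix a norm with a ridge, a maximal duration $T>0$, and $\alpha\in(0,1/4]$. There are $V,\varepsilon>0$ for which system (4) has the following properties.*

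*(a) There is a solution for every goal ball contained in $\mathcal X$.*

*(b) For every sampler, with probability at least $1-\alpha$, all vertices and edges ever created by BEST-RRT lie in $\{x\in\mathcal X:\|q\|\le\alpha\}$. This set has volume at most $\alpha|\mathcal X|$.*

*In particular, BEST-RRT is not PC under any of the norms in Lemma 3.*

*Proof.* Put $\eta=\alpha/3$ and take $T_0$ and $C$ from Lemma 6. Choose
$$V=\frac{T_0}T,\qquad \varepsilon=\min\left\{\frac c4,\ \frac{\alpha}{3(C+4)}\right\}.$$
After rescaling time we may assume that $V=1$ and $T=T_0$.

(a) Let $p^*+q^*$ be the center of the goal ball, so that $\|p^*\|<1$ and $\|q^*\|<1$. Choose $u_0\in P$ with $\|q^*\|<\|u_0\|<1$, and use $w=q^*/\|u_0\|$ throughout. Choose an integer $n$ with $1/n<1-\|p^*\|$.

Apply $u=p^*$ for one time unit. Then alternate between $u_0$ and $-u_0$, holding each for time $\Delta t=1/n$. After each pair of controls $p$ returns to $p^*$, and $q$ converges to $\|u_0\|w=q^*$. The trajectory therefore ends in the goal after finitely many pairs. Along it, $\|p\|\le\|p^*\|+1/n<1$ and $\|q\|\le\|w\|<1$, so its clearance is positive.

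(b) Suppose that the event of Lemma 6 occurs, and let $x=p+q$ be any point on the tree. Follow its branch back to the root, parametrized by length $\sigma\in[0,L]$ with $\sigma=0$ at $x$. Let $s(\sigma)$ and $w(\sigma)$ be the speed and the second control at that place. Solving the linear equation for $q$ in (4) gives
$$q=\varepsilon\int_0^Le^{-\varepsilon\sigma}s(\sigma)\,w(\sigma)\,d\sigma .$$

Let $G(\sigma)$ be the measure of the part of $[0,\min(\sigma,L)]$ that lies on brief edges. This interval consists of a path and at most two partial edges, each of length at most $2$. Hence $G(\sigma)\le\eta\sigma+C+4$.

The speed is at most $\eta$ on ordinary edges and at most $1$ on brief ones. Integrating by parts, we obtain
$$\|q\|\le\eta+\varepsilon\int_0^\infty e^{-\varepsilon\sigma}\,dG(\sigma)=\eta+\varepsilon^2\int_0^\infty e^{-\varepsilon\sigma}G(\sigma)\,d\sigma\le2\eta+\varepsilon(C+4)\le\alpha .$$
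The set $\{x\in\mathcal X:\|q\|\le\alpha\}$ has volume $\alpha^{\dim Q}|\mathcal X|\le\alpha|\mathcal X|$.

For the final assertion, take $q^*\in Q$ with $\|q^*\|=1/2$. By (3), the ball $\mathcal B_{c/4}(q^*)$ lies in $\mathcal X$ and all its points have $\|q\|>1/4$. This goal has a solution by (a), and by (b) it is reached with probability at most $\alpha$. ∎

**Remark.** Part (b) survives two changes to the algorithm.

First, line 6 may minimize over collision-free controls only. Lemma 4 remains true, because for $t\ge\ell$ the unrestricted minimizers are already collision-free.

Second, the durations may have any fixed distribution on $(0,\infty)$ with $\sum_{j\ge0}\Pr[t<2^{-j}]^{1/d}<\infty$. In that case $\theta_j=\Pr[Vt<2^{1-j}/\eta]$. The proof only needs $\sum_j\theta_j^{1/d}$ to be small, which holds for large $V$.

## V. Best-input RRT under smooth norms

This section shows that the preceding examples need a nonsmooth norm. It then shows that a smooth norm does not suffice when short durations are excluded.

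### A. Completeness proof

The idea of extremal aiming [13] is to aim at the current point of a reference trajectory. To first order, this keeps up with the trajectory at least as well as copying its control. Smoothness enters only through the following form of that statement.

**Lemma 7.** *Let the norm be smooth and fix $\rho>0$. Suppose that $\|z\|\ge\rho$, that $a,a',b$ have norm at most $s$, and that $\|z-a\|\le\|z-a'\|$. Then, uniformly as $s\to0$,*
$$\|z+b-a\|\le\|z\|+\|b-a'\|+o(s).$$

*Proof.* Let $J_z$ be the derivative of the norm at $z$, so that $|J_z(y)|\le\|y\|$. By convexity, $z\mapsto J_z$ is continuous away from the origin. It is also invariant under positive scaling, and hence uniformly continuous on $\{\|z\|\ge\rho/2\}$. Thus $\|z+y\|=\|z\|+J_z(y)+o(\|y\|)$ uniformly over $\|z\|\ge\rho$.

The hypothesis now gives $J_z(a)\ge J_z(a')-o(s)$. Therefore
$$\|z+b-a\|=\|z\|+J_z(b-a)+o(s)\le\|z\|+J_z(b-a')+o(s),$$
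and $J_z(b-a')\le\|b-a'\|$. ∎

**Theorem 3.** *Suppose that the norm is smooth, the state samples are independent and uniform on $\mathcal X$, and the problem has a solution. Then there are $C_1,C_2>0$ such that BEST-RRT has no vertex in the goal after $k$ iterations with probability at most $C_1e^{-C_2k}$.*

*Proof.* Let $\pi$ be a solution. Choose $\delta>0$ so that $\mathcal B_\delta(\pi(s))\subseteq\mathcal F$ for all $s$, and $\mathcal B_\delta(\pi(t_\pi))\subseteq\mathcal X_{\rm goal}$. Let $W$ bound $\|f\|$ on $\mathcal X\times\mathbb U$, and define
$$r(s)=\tfrac\delta2\,e^{(K+1)(s-t_\pi)}.$$
Let $h=\Delta t/n$ for a sufficiently large integer $n$. All error terms below are uniform in $s$ and in the tree.

Suppose that $s<t_\pi$ is a multiple of $h$ and that some vertex lies within distance $r(s)$ of $\pi(s)$. Call the next iteration *successful* if $x_{\rm rand}\in\mathcal B_{h^2}(\pi(s))$ and $t\in[h,h+h^2]$. For small $h$ this has probability
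$$\gamma=\frac{|\mathcal B_{h^2}(0)|}{|\mathcal X|}\cdot\frac{h^2}T>0 .$$
We show that a success adds a vertex within distance $r(s+h)$ of $\pi(s+h)$.

Put $z=x_{\rm rand}-x_{\rm near}$. Then $\|z\|\le r(s)+h^2$ and $\|x_{\rm near}-\pi(s)\|\le r(s)+2h^2$. When $h\le1$ and $2h^2+2Wh<\delta/2$, every propagation of duration $t$ from $x_{\rm near}$ stays in $\mathcal B_\delta(\pi(s))$. So $x_{\rm new}$ is added.

Let $a=x_{\rm new}-x_{\rm near}$ and $b=\pi(s+h)-\pi(s)$. Let $a'$ be the displacement from $x_{\rm near}$ in time $t$ under the constant control that $\pi$ uses on $(s,s+h)$. All three vectors have norm at most $2Wh$, and line 6 ensures that $\|z-a\|\le\|z-a'\|$. The Lipschitz condition gives
$$\|b-a'\|\le Kh\big(r(s)+2h^2+2Wh\big)+Wh^2=Kh\,r(s)+O(h^2).$$
We also have
$$\|\pi(s+h)-x_{\rm new}\|\le\|z+b-a\|+h^2 .$$
If $\|z\|<r(0)/2$, the right side is at most $r(0)/2+O(h)\le r(s+h)$. Otherwise, Lemma 7 bounds it by
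$$(1+Kh)\,r(s)+o(h)\le\big(1+(K+1)h\big)\,r(s)\le r(s+h),$$
where we used $r(s)\ge r(0)>0$.

The root satisfies the hypothesis at $s=0$, so $m=t_\pi/h$ successes place a vertex in the goal. If $N$ is binomial with parameters $k$ and $\gamma$, the failure probability is at most
$$\Pr[N<m]\le2^m\,\mathbb E\,2^{-N}=2^m(1-\gamma/2)^k\le2^me^{-\gamma k/2}.\qquad∎$$

**Corollary 1.** *Use uniform state samples and fix $T>0$.*

*(a) A norm on $\mathbb R^2$ makes BEST-RRT PC on every problem with a solution if and only if it is smooth.*

*(b) The same equivalence holds for a norm on $\mathbb R^d$, $d\ge2$, if problems may also be posed in linear subspaces of $\mathbb R^d$, with the restricted norm.*

*Proof.* Restrictions of smooth norms are smooth, so Theorem 3 gives sufficiency. Necessity in (a) follows from Lemma 3(c) and Theorem 2.

For (b), a nonsmooth norm has two distinct subgradients at some $v\ne0$. They agree on $v$ and differ on some vector $y$. The restriction of the norm to the plane spanned by $v$ and $y$ is therefore nonsmooth, and (a) applies to it. ∎

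### B. Durations bounded away from zero

Kleinbort et al. [3] also ask about best input with random durations above a fixed threshold. This variant fails even for the Euclidean norm. The case $t_0=T$ below is the fixed-step setting of [2].

**Proposition 1.** *Let $0<t_0\le T$ and use the Euclidean norm. There is a planar problem that has a solution with $\Delta t\in[t_0,T]$, but in which BEST-RRT never reaches the goal, for any samples and any durations in $[t_0,T]$.*

*Proof.* Rescale time so that $T=1$. Keep the square and the start of Section III-B, and let the goal be the Euclidean ball $\mathcal B_{1/4}((0,3/4))$. For $0<\varepsilon\le t_0^2/64$, consider
$$\dot p=u,\qquad\dot q=\varepsilon\max\{|u|-\tfrac12,\,0\},\qquad u\in[-1,1].$$
Alternating the controls $\pm3/4$ gives a solution for every $\Delta t\in[t_0,1]$.

Suppose that an added edge raises $q$. Then $|u|>1/2$, so $s=tu$ satisfies $|s|>t_0/2$, and the rise is at most $\varepsilon$. Put $x'=x_{\rm near}+(s,0)$ and $R(x)=\|x_{\rm rand}-x\|^2$. Since all these points lie in the square, $R(x')\le R(x_{\rm new})+4\varepsilon$.

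The control $u/2$ does not change $q$, so it ends at the midpoint of $x_{\rm near}$ and $x'$. The optimality of $u$ and the parallelogram law give
$$R(x_{\rm new})\le\tfrac12R(x_{\rm near})+\tfrac12R(x')-\tfrac14s^2 .$$
Hence $R(x_{\rm near})-R(x_{\rm new})\ge s^2/2-4\varepsilon\ge t_0^2/16$. Distances in the square are less than $3$, so the distance to $x_{\rm rand}$ drops by at least $t_0^2/96$.

By Lemma 1, the endpoints of all edges that raise $q$ are pairwise at least $t_0^2/96$ apart. Their number is thus at most a constant $N_0$ that depends only on $t_0$. If also $\varepsilon\le1/(2N_0)$, the entire tree satisfies $q\le1/2$ and misses the goal. ∎

## VI. Discussion

The guarantee of [3] extends to best-input extension under smooth norms, but not under sum or polyhedral norms. Since Theorems 1 and 2 allow every sampler, the failure cannot be repaired by goal bias, by informed sampling, or by drawing states from a Halton sequence. Theorem 3 suggests a simple remedy: combine Euclidean component distances as the square root of a weighted sum of their squares.

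Our counterexamples concern exact minimization in line 6. They do not apply to implementations that take the best of a fixed number of random controls, where all candidates may happen to fall near the control of a solution.

Three questions remain. First, our systems have nonconvex sets of velocities, and we do not know whether Theorem 2 has an analogue for control-affine systems with convex control sets. Second, for a nonsmooth norm without a ridge in dimension $d\ge3$, our counterexample lies in a two-dimensional subspace, and we do not know whether a full-dimensional one always exists. Third, we have not addressed the variants in [3] that combine random controls with fixed or thresholded durations.
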